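# On the co-biclique relaxation: exactness, a compact formulation and faster separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge set of a graph $G$ is dependent if no two disjoint cliques of $G$ cover it. Cornaz proved that the linear relaxation $(P)$ of the maximum co-biclique problem given by the dependent sets is solvable in polynomial time, and raised the problem of characterizing the graphs for which it is integral. We solve this problem. Up to isolated nodes, these graphs are the induced subgraphs of the members of ten explicit families. They are characterized by forbidden induced subgraphs with at most eight nodes, and they can be recognized in linear time. We also determine when the dependent sets have the max-flow min-cut property. For every graph with $n$ nodes, $m$ edges and no isolated node, we write $(P)$ as a linear program with $O(n^2)$ variables and $O(n^3)$ constraints, and we solve its separation problem with $O(\sqrt m\,(m+n\log n))$ operations.

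**Keywords.** Co-biclique, integral polytope, signed graph, extended formulation, separation.

**Mathematics Subject Classification.** 05C75, 90C27, 90C57.

## 1. Introduction

Consider a simple graph $G=(V,E)$ with $n$ nodes and $m$ edges, and write $E[U]$ for the set of edges with both ends in $U\subseteq V$. A *co-biclique* is a set $E[U_0]\cup E[U_1]$, where $U_0,U_1$ are disjoint, possibly empty, cliques. The subsets of co-bicliques are the *independents* of $G$, and the other subsets of $E$ are its *dependents*. Isolated nodes have no effect on these notions.

Finding a co-biclique of maximum weight, for $w\in\mathbb Q_+^E$, is NP-hard. Cornaz [2] introduced the relaxation

$$(P)\qquad \max\{w^\top x: x\in P(G)\},$$

where

$$P(G)=\{x\in[0,1]^E:\ x(C)\le |C|-1\ \text{ for every dependent } C\}.$$

The integer points of $P(G)$ are the incidence vectors of the independents. We call $G$ *exact* if $P(G)$ is their convex hull.

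The main result of [2], its Theorem 4.1, is that $(P)$ is solvable in polynomial time. The proof, based on a communication of Sebő, uses the ellipsoid method. It separates by finding a shortest odd cycle in a signed graph with $n(n-1)$ nodes and $\Theta(n^3)$ edges, which takes $O(n^5)$ time with one shortest path computation per node. The theorem does not say when solving $(P)$ solves the co-biclique problem. The conclusion of [2] asks whether the exact graphs can be characterized by means of Guenin's theorem on weakly bipartite graphs [7]. We know of no later answer to this question, and of no later improvement of the theorem.

We strengthen the theorem in two directions.

* We determine all the exact graphs, both by their structure and by forbidden induced subgraphs, together with the corresponding min-max relations (Theorem 3.3).
* We give an explicit formulation of $(P)$ with $m+4n^2$ variables and $O(n^3)$ constraints, so that the ellipsoid method is no longer needed. Once isolated nodes are deleted, we separate in $O(\sqrt m\,(m+n\log n))$ time (Theorem 4.1). This bound is always $O(n^3)$, the time needed just to write down the auxiliary graph of [2]. It is $O(n^{3/2}\log n)$ when $m=O(n)$.

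Section 2 gathers the tools. Section 3 is devoted to the exact graphs, and Section 4 to the formulation and the separation algorithm.

## 2. Preliminaries

Two disjoint node sets are *complete* to each other if all the edges between them are present, and *anticomplete* if none is. Two edges *conflict* if they form an induced path on three nodes. They are *apart* if no clique contains both. The following facts are immediate, and we use them freely.

* A single edge is independent. Two edges form a dependent if and only if they conflict.
* Three edges that are pairwise apart form a dependent.
* A connected edge set that covers two nonadjacent nodes is dependent.

A *signed graph* is a graph, possibly with parallel edges, in which each edge is declared odd or even. A cycle is *odd* if it has an odd number of odd edges. There is no odd cycle if and only if the odd edges form a cut. For $F\subseteq E$, the *rooted graph* of $F$ has as nodes the ends of the edges of $F$. Its even edges are those of $F$, and its odd edges are the pairs of its nodes that are nonadjacent in $G$.

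**Lemma 2.1** ([2], Lemma 2.3). *A set $F\subseteq E$ is dependent if and only if its rooted graph has an odd cycle.*

For $w\in\mathbb Z_+^E$, let $\tau(w)$ be the minimum of $w(E\setminus F)$ over all independents $F$. This is the least weight of a set meeting every dependent. Let $\nu(w)$ be the largest number of dependents, with repetitions allowed, such that each edge $e$ is in at most $w_e$ of them. Clearly $\nu(w)\le\tau(w)$. We call $G$ *Mengerian* if equality holds for all $w\in\mathbb Z_+^E$; this is the max-flow min-cut property.

Define $\tau$ and $\nu$ for a signed graph in the same way, with odd cycles in place of dependents. A *minor* of a signed graph is obtained by deleting edges or nodes, changing all the parities on a cut, and contracting even edges. The *odd $K_r$* is $K_r$ with all edges odd. The second part of the next theorem strengthens Guenin's theorem.

**Theorem 2.2.** *Let $w$ be a nonnegative integer weight vector on the edges of a signed graph.*

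(i) (Seymour [11]) *If there is no odd $K_4$ minor, then $\nu(w)=\tau(w)$.*

(ii) (Geelen and Guenin [5]) *If there is no odd $K_5$ minor, then $\nu(2w)=2\tau(w)$.*

Our other source of min-max relations is the max-flow min-cut theorem. A *network* is a digraph whose node set is $E$, together with disjoint sets $S,T\subseteq E$. A *route* is the node set of a directed path from $S$ to $T$, so it is a set of edges of $G$.

**Lemma 2.3.** *Let $w\in\mathbb Z_+^E$. Then $\nu(w)=\tau(w)$ if there is a network such that*

(M1) *every route is dependent, and*

(M2) *every subset of the support of $w$ that contains no route is independent.*

**Proof.** By the max-flow min-cut theorem with node capacities $w$, there are a set $X\subseteq E$ meeting all routes and $w(X)$ routes that use each $e$ at most $w_e$ times. Now (M1) gives $\nu(w)\ge w(X)$. Applying (M2) to the support of $w$ minus $X$ gives $\tau(w)\le w(X)$. □

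The last lemma provides our tests for non-exactness. The configuration in (i) is known to force a delta minor in an arbitrary clutter (Abdi, Cornuéjols and Pashkovich [1]). We include a direct argument.

**Lemma 2.4.** *Let $G$ be exact.*

(i) *If $C$ is a minimal dependent, no edge $e\notin C$ conflicts with two edges of $C$.*

(ii) *Let $X\subseteq E$, and let $h\in E\setminus X$ conflict with no edge of $X$. Then there is a random independent that always contains $h$ and contains each edge of $X$ with probability $1/2$.*

**Proof.** Note that the constraint of a dependent $C'$ reads $\sum_{f\in C'}(1-x_f)\ge1$.

(i) Put $k=|C|$. Let $x$ be $1-1/k$ on $C$, $1/k$ on $e$, and $0$ elsewhere. A dependent inside $C\cup\{e\}$ either equals $C$ or contains $e$ and an edge of $C$. So $x\in P(G)$, and $x$ is a convex combination of independents with positive coefficients. Since $x(C)=k-1$, each of them has exactly $k-1$ edges in $C$. One of them contains $e$, so $e$ conflicts with at most one edge of $C$.

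(ii) Let $x$ be $1$ on $h$, $1/2$ on $X$, and $0$ elsewhere. A dependent inside $X\cup\{h\}$ has at least two edges in $X$. So $x\in P(G)$, and $x$ is a convex combination of independents. □

## 3. Description of the exact graphs

The *claw* is $K_{1,3}$. The *gem* is an induced path on four nodes plus a node adjacent to all four. The graph $W^+$ consists of an induced cycle $abcd$, a node $a'$ whose neighbours on the cycle are $d,a,b$, and a node $z$ adjacent to these five nodes. We write $4K_2$ for the disjoint union of four edges, and $K_{r_1,\dots,r_k}$ for the complete multipartite graph with parts of sizes $r_1,\dots,r_k$.

**Definition 3.1.** A graph is *admissible* if the following conditions hold.

(A1) It has no induced claw, $C_5$, gem, $W^+$, $4K_2$ or $K_{2,2,2,1,1}$.

(A2) If $abcd$ is a path with $ac,bd\notin E$, then every edge disjoint from $\{a,b,c,d\}$ is complete to $\{a,b\}$ or to $\{c,d\}$. (The pair $ad$ may be an edge.)

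(A3) No induced path on three nodes is anticomplete to two disjoint edges that are apart.

In the next definition, capital letters are disjoint nonempty cliques of arbitrary sizes, and small letters are single nodes. A dash joins two sets that are complete to each other. There are no edges other than those indicated.

**Definition 3.2.** A graph is *basic* if it has one of the following forms.

(B1) Three cliques $A$, $B$, $C$.

(B2) A clique $K$ together with $A-B-C$.

(B3) $A-B-c-D$.

(B4) $u-b-C-d-v$.

(B5) The cyclic arrangement $A-b-C-d-A$.

(B6) Two disjoint paths on three nodes.

(B7) A cycle $a-b-c-d-a$ and a node $v$ adjacent to $a$ and $b$.

(B8) $A-b-c-D$ and a node $u$ adjacent to $b$ and $c$.

(B9) $K_{2,2,1,\dots,1}$, with any number of parts of size one.

(B10) $K_{2,2,2,2}$.

**Theorem 3.3.** *For a graph $G$ without isolated nodes, the following are equivalent.*

(i) *$G$ is exact.*

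(ii) *Every induced subgraph of $G$ with at most eight nodes is exact.*

(iii) *$G$ is admissible.*

(iv) *$G$ is an induced subgraph of a basic graph.*

(v) *$\nu(2w)=2\tau(w)$ for every $w\in\mathbb Z_+^E$.*

*Moreover, $G$ is Mengerian if and only if it is exact and has no induced $K_{2,2,1,1}$.*

**Proof.** An edge set of an induced subgraph $G'$ is independent in $G'$ if and only if it is independent in $G$. Hence $P(G')$ is the face of $P(G)$ on which the other coordinates vanish, and (i) implies (ii). By taking zero weights outside $G'$, we see that (v) and the Mengerian property also pass to induced subgraphs.

Assume (v), and let $x\in P(G)$ and $w\in\mathbb Z_+^E$. Summing the constraints over an optimal packing for $2w$ gives
$$2\tau(w)=\nu(2w)\le2\sum_e w_e(1-x_e).$$
So $w^\top x\le w(E)-\tau(w)$, and this bound is attained by an independent. Both $P(G)$ and the family of independents are closed downwards, so nonnegative objectives suffice to give (i). In particular, a Mengerian graph satisfies (v) and is exact.

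It remains to prove (ii) ⇒ (iii) ⇒ (iv) ⇒ (v) and the last assertion. We begin with the multipartite graphs.

**Claim 1.** *The graphs* (B9) *and* (B10) *satisfy* (v). *Their induced subgraphs with no induced $K_{2,2,1,1}$ are Mengerian. The graph $K_{2,2,1,1}$ is not Mengerian, and $K_{2,2,2,1,1}$ is not exact.*

*Proof.* Consider a complete multipartite graph with parts of size at most two, and let $[v]$ be the part containing $v$. Set $\sigma(v)=1$ for one node of each part of size two, and $\sigma(v)=0$ for all other nodes. Form a signed graph $H$ on the set of parts: each edge $uv$ joins $[u]$ to $[v]$, and it is odd if $\sigma(u)\ne\sigma(v)$.

Two disjoint cliques always extend to a partition of $V$ into two cliques, because every node has at most one non-neighbour. These partitions $(U_0,U_1)$ are obtained by choosing a function $t$ from the parts to $\mathbb Z_2$ and placing $v$ in $U_{\sigma(v)+t([v])}$. An edge $uv$ is in the resulting co-biclique if and only if
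$$\sigma(u)+\sigma(v)\equiv t([u])+t([v])\pmod 2.$$
Thus an edge set is independent if and only if it contains no odd cycle of $H$.

Having at most $k$ nodes that meet all odd cycles is a property preserved under minors. In (B9) the two parts of size two meet all odd cycles, whereas no two nodes do so in the odd $K_5$. In (B10), $H$ has only four nodes. So Theorem 2.2(ii) gives (v) in both cases.

If there is no induced $K_{2,2,1,1}$, then either there are at most three parts, or at most one part has size two. In the latter case one node meets all odd cycles. So $H$ has no odd $K_4$ minor, and Theorem 2.2(i) applies.

Finally consider $K_{2,2,1,1}$ or $K_{2,2,2,1,1}$, and let $\{z\}$ be a part of size one. Between every two parts choose one edge, even if it is incident with $z$ and odd otherwise. This is possible since any two parts other than $\{z\}$ include one of size two. In $H$ the chosen edges form a $K_4$ or a $K_5$ whose odd cycles are its cycles of odd length.

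In the first case, the weight vector that is $1$ on the six edges and $0$ elsewhere has $\tau=2$ and $\nu=1$. In the second case, the vector that is $2/3$ on the ten edges and $0$ elsewhere lies in $P(G)$. Its entries sum to $20/3$, but an independent contains at most six of these edges. This proves Claim 1.

**Claim 2.** (ii) *implies* (iii).

*Proof.* Each violation of admissibility involves at most eight nodes. So it suffices to show that none occurs in an exact graph.

For the claw and for $C_5$, the vector with all entries $1/2$ is feasible and has sum $3/2$ and $5/2$, respectively. The independents have at most one and two edges, respectively. Claim 1 deals with $K_{2,2,2,1,1}$.

In the gem with path $abcd$ and fifth node $z$, the set $\{bc,cz,zd\}$ is a minimal dependent, and $za$ conflicts with $cz$ and $zd$. This contradicts Lemma 2.4(i).

If a path $abcd$ and an edge $f$ violate (A2), then $ab$, $cd$ and $f$ are disjoint and pairwise apart. They form a minimal dependent, and $bc$ conflicts with $ab$ and $cd$. This also contradicts Lemma 2.4(i).

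Next, let $e,f,g,h$ be the edges of an induced $4K_2$, or let a path $\{e,f\}$ and edges $g,h$ violate (A3). An independent containing $h$ has at most one edge in $X=\{e,f,g\}$. Lemma 2.4(ii) would give such an independent with $3/2$ edges of $X$ on average.

In $W^+$, take $h=a'd$ and $X=\{cz,ab,az,zd\}$. The edge $h$ conflicts with no edge of $X$. The sets
$$\{h,cz,ab\},\qquad \{cz,az\},\qquad \{h,cz,zd\},\qquad \{ab,az,zd\}$$
are dependent: the edges of the first are pairwise apart, and the others are paths with nonadjacent ends. So every independent containing $h$ satisfies
$$2x_{cz}+x_{ab}+x_{az}+x_{zd}\le2.$$
Lemma 2.4(ii) would give the left side the average value $5/2$. This proves Claim 2.

In Claims 3 to 5, $G$ is admissible and has no isolated node.

**Claim 3.** *If $G$ has an induced cycle $abcd$, then* (iv) *holds.*

*Proof.* Put $R=V\setminus\{a,b,c,d\}$. By (A2) for the paths $abcd$ and $bcda$,

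$$\text{adjacent nodes of $R$ have at least three common neighbours on the cycle.}\tag{1}$$

As no node is isolated, it follows that every node of $R$ has a neighbour on the cycle. As there is no claw, its neighbours there are two consecutive nodes, three nodes, or all four.

Suppose that some $v\in R$ has exactly the neighbours $a,b$ on the cycle. By (1), $v$ has no neighbour in $R$. Let $u\in R\setminus\{v\}$. An edge $ub$ would violate (A2) with the path $vadc$. So $ub\notin E$, and symmetrically $ua\notin E$. Then $u$ is adjacent to $c$ and $d$, and the path $vbcu$ and the edge $ad$ violate (A2). Hence $R=\{v\}$, and $G$ is (B7).

We may now partition $R$ into sets $A,B,C,D,Z$, whose nodes have on the cycle the neighbours $dab$, $abc$, $bcd$, $cda$ and $abcd$, respectively. By (1), the sets $A,B,C,D$ are pairwise anticomplete. If $a'\in A$ and $b'\in B$, the path $da'bb'$ forms a gem with $a$. So no two cyclically consecutive sets among $A,B,C,D$ are both nonempty, and we may assume $B=D=\emptyset$. Two nonadjacent nodes of $A$ would form a claw with $b$ and $c$. Thus $A$, and likewise $C$, is a clique. If $Z=\emptyset$, then $G$ is (B5).

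Let $z\in Z$, and suppose that $a'\in A$. If $za'\in E$ we obtain $W^+$. Otherwise the path $a'azc$ forms a gem with $b$. So $A=\emptyset$, likewise $C=\emptyset$, and $R=Z$.

Suppose that $z\in Z$ has two non-neighbours $z',z''\in Z$. If $z'z''\notin E$, these three nodes form a claw with $a$. Otherwise the cycle $z'azc$, together with $z''$ and $b$, forms $W^+$. Hence $G$ is complete multipartite with parts of size at most two. If exactly two parts have size two, then $G$ is (B9). If at least three do, there are at most four parts, since $K_{2,2,2,1,1}$ is excluded. Then $G$ is an induced subgraph of (B10). This proves Claim 3.

**Claim 4.** *If $G$ has no induced $C_4$ but has an induced path $abcd$, then* (iv) *holds.*

*Proof.* Put $R=V\setminus\{a,b,c,d\}$. Let $R_X$ be the set of nodes of $R$ whose set of neighbours on the path is $X$. By (A2), a node of $R_\emptyset$ would be isolated, so there is none. The claw excludes $X=b,c$, the cycle $C_4$ excludes $X=ac,bd,abd,acd$, the cycle $C_5$ excludes $X=ad$, and the gem excludes $X=abcd$. Therefore
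$$R=R_a\cup R_d\cup R_{ab}\cup R_{bc}\cup R_{cd}\cup R_{abc}\cup R_{bcd}.$$
By (A2),

$$\text{each edge of $G[R]$ lies inside $R_{ab}\cup R_{abc}$ or inside $R_{cd}\cup R_{bcd}$.}\tag{2}$$

The set $R_{ab}$ is a clique since there is no claw, and $R_{abc}$ is a clique since there is no induced $C_4$. If $u\in R_{ab}$ and $v\in R_{abc}$ were nonadjacent, the path $uavc$ would form a gem with $b$. So $R_{ab}\cup R_{abc}$ is a clique, and by symmetry so is $R_{cd}\cup R_{bcd}$.

Suppose that $u\in R_a$, and let $v\in R\setminus\{u\}$. By (2), $uv\notin E$. Each of the following cases is impossible.

* If $vd\in E$, the path $uabc$ and the edge $vd$ violate (A2).
* If $v\in R_a$, the nodes $u,v,b$ form a claw with $a$.
* If $v\in R_{ab}$, the path $vbcd$ and the edge $ua$ violate (A2).
* If $v\in R_{bc}$, the path $uabv$ and the edge $cd$ violate (A2).

Thus $R=\{u\}\cup R_{abc}$, and $G$ is (B4). By symmetry we may now assume $R_a=R_d=\emptyset$.

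Suppose that $u\in R_{bc}$. By (2), $u$ has no neighbour in $R$. A second node $u'\in R_{bc}$ would give a claw with centre $b$ and leaves $a,u,u'$. A node $b'\in R_{abc}$ would give a claw with centre $c$ and leaves $b',u,d$. So $R_{abc}$, and symmetrically $R_{bcd}$, is empty, and $G$ is (B8).

Finally let $R_{bc}=\emptyset$. If $b'\in R_{abc}$ and $c'\in R_{bcd}$, then by (2) the path $ab'cc'$ forms a gem with $b$. So one of these two sets is empty, and $G$ is (B3). This proves Claim 4.

**Claim 5.** *If $G$ has no induced cycle or path on four nodes, then* (iv) *holds.*

*Proof.* A connected graph with no induced cycle or path on four nodes has a node adjacent to all its other nodes (Wolk [13]). Take a component of $G$ that is not complete, and remove the nonempty set $B$ of all such nodes. What remains is disconnected, since otherwise Wolk's theorem would give a further node of $B$. It has no three pairwise nonadjacent nodes, since there is no claw. So it consists of two cliques, and the component has the form $A-B-C$.

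There are at most three components, since $4K_2$ is excluded. If all are complete, $G$ is an induced subgraph of (B1). Otherwise some component contains an induced path on three nodes, and by (A3) there is at most one other component. If there is none, or if it is complete, $G$ is an induced subgraph of (B2).

In the remaining case both components have the form $A-B-C$. A graph of this form with at least four nodes has two disjoint edges, one meeting $A$ and the other meeting $C$. These edges are apart. By (A3), both components therefore have three nodes, and $G$ is (B6). This proves Claim 5.

We have shown that (iii) implies (iv). From now on, $XY$ denotes the set of edges between $X$ and $Y$, and $XX=E[X]$. For edge sets $\mathcal A,\mathcal B$, the expression $\mathcal A\Rightarrow\mathcal B$ stands for all the arcs from $\mathcal A$ to $\mathcal B$ in a network.

For an induced subgraph of the form $X-Z-Y$, let $\operatorname{ch}(X,Z,Y)$ be the set of arcs $(e,f)$ such that $e\in XZ\cup ZZ$ and $f\in ZZ\cup ZY$ are distinct and share a node of $Z$. A *chain* is the node set of a directed path of these arcs from $XZ$ to $ZY$. Then

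$$F\subseteq E[X\cup Z\cup Y]\text{ is dependent if and only if it contains a chain.}\tag{3}$$

Indeed, a chain is connected and covers two nonadjacent nodes. Conversely, the edges of a shortest path in $F$ from $X$ to $Y$ form a chain. So if $F$ has no chain, the set $U$ of nodes reachable from $X$ in $F$ satisfies $X\subseteq U\subseteq X\cup Z$. The cliques $U$ and $(Z\cup Y)\setminus U$ then cover $F$.

**Claim 6.** *The graphs* (B1)–(B7) *are Mengerian.*

*Proof.* We apply Lemma 2.3. For (B1)–(B5) we use the networks below. In none of them does an arc enter $S$ or leave $T$.

| Graph | $S$ | $T$ | Arcs |
|---|---|---|---|
| (B1) | $AA$ | $CC$ | $AA\Rightarrow BB\Rightarrow CC$ |
| (B2) | $AA\cup AB$ | $BC\cup CC$ | $\operatorname{ch}(A,B,C)$; $S\Rightarrow KK\Rightarrow T$ |
| (B3) | $AA\cup AB\cup cD$ | $Bc$ | $\operatorname{ch}(A,B,c)$; $cD\Rightarrow Bc$; $(AA\cup AB)\Rightarrow DD\Rightarrow Bc$ |
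| (B4) | $bC\cup\{dv\}$ | $Cd\cup\{ub\}$ | $\operatorname{ch}(b,C,d)$; $bC\Rightarrow ub$; $dv\Rightarrow Cd$; $dv\Rightarrow CC\Rightarrow ub$ |
| (B5) | $bA\cup dC$ | $Ad\cup Cb$ | $\operatorname{ch}(b,A,d)$; $\operatorname{ch}(d,C,b)$; $bA\Rightarrow Cb$; $dC\Rightarrow Ad$; $bA\Rightarrow CC\Rightarrow Ad$; $dC\Rightarrow AA\Rightarrow Cb$ |

We first check (M1). In (B1)–(B3), each route is a chain, a conflicting pair, or three edges that are pairwise apart.

In (B4), a route from $bC$ to $Cd$ is a chain. A route from $dv$ to $ub$ contains an edge of $CC$, and these three edges are pairwise apart. The first and last edges of any other route conflict.

In (B5), consider a route from $bA$ to $Ad$. If it avoids $CC$, it is a chain. Otherwise its first edge, its last edge and an edge of $CC$ are pairwise apart. Routes from $dC$ to $Cb$ are symmetric, and the first and last edges of any other route conflict.

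For (M2), let $F\subseteq E$ contain no route.

*Case* (B1). The set $F$ misses one of $AA,BB,CC$, so it is independent.

*Case* (B2). If $F$ misses $S$, it is covered by $K$ and $B\cup C$. The case where it misses $T$ is symmetric. Otherwise $F$ misses $KK$, and (3) applies.

*Case* (B3). If $F$ misses $Bc$, it is covered by $A\cup B$ and $\{c\}\cup D$. Otherwise it misses $cD$. If it also misses $DD$, then (3) applies. If not, it misses $AA\cup AB$ and is covered by $B\cup\{c\}$ and $D$.

*Case* (B4). If $F$ contains both $ub$ and $dv$, it contains nothing else. If it contains $ub$ but not $dv$, it misses $bC$ and is covered by $\{u,b\}$ and $C\cup\{d\}$. The opposite case is symmetric. If it contains neither, (3) applies.

*Case* (B5). If no edge of $F$ has an end in $A$, or none has an end in $C$, then (3) applies. If $F$ misses $S$, it is covered by $A\cup\{d\}$ and $C\cup\{b\}$, and the case where it misses $T$ is symmetric. Suppose that none of these cases occurs. By symmetry, $F$ meets $bA$. Then it misses $Cb$, so it meets $Ad$, so it misses $dC$, so it meets $CC$. This gives a route, a contradiction.

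In (B6), put one edge of each path in $S$ and the other in $T$. In (B7), take $S=\{ad,bc\}$ and $T=E\setminus S$. In both networks, join $e\in S$ to $f\in T$ when they conflict, so that (M1) holds. In (B6), a set with no route has at most one edge in each path. In (B7), such a set is contained in one of the co-bicliques $T$, $\{ad,bc\}$, $\{ad,bv\}$, $\{bc,av\}$. So (M2) holds. This proves Claim 6.

**Claim 7.** *The graphs* (B8) *are Mengerian.*

*Proof.* The maximal cliques are $A\cup\{b\}$, $\{b,c,u\}$ and $\{c\}\cup D$. Put $S=\{bc,bu,cu\}$. By choosing two maximal cliques and assigning their common node, if any, to one of them, we see that every independent lies in one of the co-bicliques

$$\begin{gathered}
I_1=AA\cup S,\qquad I_2=AA\cup Ab\cup\{cu\},\qquad I_3=AA\cup Ab\cup cD\cup DD,\\
I_4=\{bu\}\cup cD\cup DD,\qquad I_5=S\cup DD.
\end{gathered}$$

Hence $\tau(w)=\min_j w(E\setminus I_j)$.

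We use induction on $w(E)$. For $a\in A$, each $I_j$ contains exactly one edge of the dependent $\{ab,bu\}$. If both edges have positive weight, lowering both weights by one lowers $\tau$ by exactly one. We then add this dependent to the packing given by induction.

So we may assume that $w$ vanishes on $Ab$ or on $bu$. In the second case, exchange the names of $A,b$ with those of $D,c$. Thus we may assume that $w$ vanishes on $Ab$ or on $cu$. Consider the network with the above $S$, with $T=Ab\cup cD\cup DD$, and with arcs
$$\{bc,bu\}\Rightarrow Ab,\qquad \{bc,cu\}\Rightarrow cD,\qquad S\Rightarrow AA\Rightarrow(cD\cup DD).$$
A route is a conflicting pair or three edges that are pairwise apart, so (M1) holds.

Let $F$ be a subset of the support of $w$ that contains no route. If $F$ misses $S$, then $F\subseteq I_3$, so assume that it meets $S$. Then $F$ misses $Ab$, for otherwise $F\cap S=\{cu\}$, contrary to the assumption on $w$. If $F$ meets $AA$, it misses $cD\cup DD$, and $F\subseteq I_1$. If it misses both $AA$ and $cD$, then $F\subseteq I_5$. If it misses $AA$ and meets $cD$, then $F\cap S=\{bu\}$ and $F\subseteq I_4$. So (M2) holds, and Lemma 2.3 proves Claim 7.

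Claims 1, 6 and 7 show that (iv) implies (v). They also show that a graph satisfying (iv) is Mengerian if and only if it has no induced $K_{2,2,1,1}$. □

The number eight in (ii) cannot be lowered, since $4K_2$ is not exact and all its proper induced subgraphs are.

**Corollary 3.4.** *Exact graphs and Mengerian graphs can be recognized in $O(n+m)$ time.*

**Proof.** Delete the isolated nodes. Group the other nodes by their closed neighbourhoods, which takes linear time by partition refinement. By (iv), an exact graph has at most eight classes, so reject if there are more. Otherwise, reduce every class with more than eight nodes to eight nodes. Up to isomorphism, the induced subgraphs with at most eight nodes stay the same, and by Theorem 3.3 they determine both properties. The remaining graph has at most $64$ nodes. □

**Remark 3.5.** One may also ask when $P(G)$ is the convex hull of the co-bicliques themselves, without their subsets. This holds if and only if $G$ is exact and triangle-free. Indeed, two edges of a triangle form an independent that is not a co-biclique. In a triangle-free graph, both the co-bicliques and the independents are the matchings with at most two edges.

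## 4. Solving $(P)$

We return to graphs that need not be exact. Arithmetic operations and comparisons count as unit steps.

**Theorem 4.1.** *Let $G$ have $n$ nodes, $m$ edges and no isolated node.*

(i) *$P(G)$ is the projection of a polyhedron given by an explicit system with $m+4n^2$ variables and $O(n^3)$ inequalities, all of whose coefficients and right-hand sides are $0$ or $\pm1$.*

(ii) *Given $y\in\mathbb Q_+^E$, one can find a dependent $C$ minimizing $y(C)$, or determine that $G$ has no dependent, in time $O(\sqrt m\,(m+n\log n))$. The separation problem for $P(G)$ is solvable within the same bound.*

Two ingredients of the proof are classical: recording parity by two copies of a graph [6], and turning a separation algorithm into a formulation [10]. Charging a node the cost of a cheapest incident edge comes from [2]. The gains come from using only four copies of each node, and from showing that $O(\sqrt m)$ starting nodes suffice.

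**Proof.** Define a digraph $\Gamma$ with nodes $(v,i)^-$ and $(v,i)^+$, for $v\in V$ and $i\in\mathbb Z_2$. We call these the *copies* of $v$. For each $i$ and each ordered pair $(u,v)$ of distinct nodes, $\Gamma$ has the following arcs.

* If $uv\in E$, it has three arcs with *label* $uv$ and length $y_{uv}$:
$$(u,i)^-\to(u,i)^+,\qquad (u,i)^-\to(v,i)^+,\qquad (u,i)^+\to(v,i)^+.$$
* If $uv\notin E$, it has the unlabelled arc $(u,i)^+\to(v,i+1)^-$, of length $0$.

Thus $\Gamma$ has $4n$ nodes, $O(m)$ labelled arcs and $O(n^2)$ arcs in all.

Replacing $i$ by $i+1$ is an automorphism $p\mapsto\bar p$ that preserves labels. A directed walk from some node $p$ to $\bar p$ is called *twisted*. A twisted walk through $q$ can be restarted at $q$: follow it from $q$ to $\bar p$, and then follow the image of its initial part. This preserves its length and its labels. By taking the image of the result, it can also be restarted at $\bar q$.

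**Claim 1.** *The labels of a twisted walk form a dependent.*

*Proof.* The walk followed by its image is a closed walk with the same labels. Every arc leaving $(v,i)^-$, and every arc entering $(v,i)^+$, is labelled by an edge incident with $v$. So each node of $G$ with a copy on the walk is an end of a label.

Suppose that the labels lie in $E[U_0]\cup E[U_1]$ for disjoint cliques $U_0,U_1$. For each node $v$ with a copy on the walk, define $s(v)$ by $v\in U_{s(v)}$. A labelled arc of the walk preserves both $s(v)$ and $i$. An unlabelled arc changes both. So $s(v)+i$ is constant modulo $2$ along the walk. But it differs at $p$ and $\bar p$, a contradiction. This proves Claim 1.

**Claim 2.** *Every minimal dependent $C$ is the set of labels of a twisted walk in which no label is repeated.*

*Proof.* By Lemma 2.1, the rooted graph of $C$ has an odd cycle. Choose one, $Q$, with as few nodes as possible. It has no chord in the rooted graph, since a chord would split it into two shorter cycles, one of them odd.

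Orient $Q$. Deleting its odd edges leaves an odd number of node-disjoint paths with edges in $C$. Represent a path $v_0v_1\dots v_r$ with $r\ge1$ by
$$(v_0,i)^-\to(v_1,i)^+\to\dots\to(v_r,i)^+,$$
labelled by its own edges. Represent a path with a single node $v$ by an arc $(v,i)^-\to(v,i)^+$, labelled by any edge of $C$ incident with $v$. That edge is neither an edge nor a chord of $Q$, so its other end is outside $Q$. Hence all the labels are distinct.

Link these pieces in the order of $Q$ by the unlabelled arcs that correspond to its odd edges. The index $i$ changes an odd number of times, so we obtain a twisted walk. By Claim 1, its labels form a dependent inside $C$, which must be $C$ itself. This proves Claim 2.

Since $y\ge0$, the two claims show that the minimum cost of a dependent equals the minimum length of a twisted walk.

*Proof of* (i). A twisted walk uses an unlabelled arc, so it can be restarted at a node $(v,0)^-$. Let $x\in[0,1]^E$ and $y=\mathbf 1-x$. Then $x\in P(G)$ if and only if, for every $v$, the distance from $(v,0)^-$ to $(v,1)^-$ is at least $1$.

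Introduce a variable $\pi^v_p$ for each $v\in V$ and each node $p$ of $\Gamma$, and consider the system

$$\begin{cases}
0\le x_e\le1 & \text{for } e\in E,\\
\pi^v_q-\pi^v_p+x_e\le1 & \text{for } v\in V \text{ and each arc } p\to q \text{ with label } e,\\
\pi^v_q-\pi^v_p\le0 & \text{for } v\in V\text{ and each unlabelled arc } p\to q,\\
\pi^v_{(v,1)^-}-\pi^v_{(v,0)^-}\ge1 & \text{for } v\in V.
\end{cases}\tag{4}$$

If (4) holds, summing along paths gives the distance condition. Conversely, if the distance condition holds, let $\pi^v_p$ be the smaller of $1$ and the distance from $(v,0)^-$ to $p$. This satisfies (4), which proves (i).

*Proof of* (ii). We need two subroutines.

**Claim 3.** *Shortest paths from one node of $\Gamma$ can be computed in $O(m+n\log n)$ time.*

*Proof.* Use Dijkstra's algorithm with Fibonacci heaps [4], storing only the labelled arcs. The unlabelled arcs are handled as in the usual search of a complement graph [9]. For each $i$, keep a list $L_i$, initially equal to $V$. When the distance of $(u,i)^+$ becomes final, mark $u$ and its neighbours in $G$, and scan $L_{i+1}$. For each unmarked $v$ in this list, relax the arc to $(v,i+1)^-$ and remove $v$ from the list. Then erase the marks.

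Distances become final in nondecreasing order, and unlabelled arcs have length zero. So no omitted relaxation could improve a distance. Each scanned entry is either removed or is $u$ or a neighbour of $u$. The scans therefore take $O(n+m)$ time in total. This proves Claim 3.

**Claim 4.** *A cheapest conflicting pair, if there is one, can be found in $O(m^{3/2})$ time.*

*Proof.* Sort the edges at each node by cost. For each node $u$ in turn, mark $u$ and its neighbours. For each neighbour $v$ of $u$, scan the sorted list of $v$ up to the first edge whose other end is unmarked. If it exists, it is a cheapest edge at $v$ that conflicts with $uv$. Every skipped edge other than $uv$ lies in a triangle with $uv$. The scans thus take time linear in $m$ plus the number of triangles, and a graph with $m$ edges has $O(m^{3/2})$ triangles [8]. This proves Claim 4.

Let $c(v)$ be the least cost of an edge incident with $v$, and put $k=\lceil2\sqrt m\,\rceil+3$. Let $X$ consist of the $\min\{k,n\}$ nodes with the smallest values of $c$. The algorithm computes two candidates, when they exist:

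(a) the set of labels of a shortest twisted walk among those starting at a copy of a node of $X$;

(b) a cheapest conflicting pair.

It returns the cheaper one, and reports that there is no dependent if neither exists. Both candidates are dependents, and Claims 3 and 4 give the stated running time.

Suppose that $G$ has a dependent, and let $C$ be a minimal dependent of minimum cost. Let $W$ be its walk from Claim 2, which has length $y(C)$. We show that some candidate costs at most $y(C)$. If $W$ visits a copy of a node of $X$, we restart it there, and (a) is such a candidate.

Assume that $W$ visits no such copy. Then $X\ne V$, so $|X|=k$. Put $\gamma=\max_{v\in X}c(v)$. Each edge of $C$ has an end with a copy on $W$, and that end is outside $X$. So each edge of $C$ costs at least $\gamma$. If $|C|=2$, candidate (b) costs at most $y(C)$. We may therefore assume that $y(C)\ge3\gamma$.

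The set $X$ contains three pairwise nonadjacent nodes $r,s,t$. Otherwise the complement of $G[X]$ would be triangle-free, and would have at most $k^2/4$ edges by Mantel's theorem. This would give
$$m\ge\binom k2-\frac{k^2}4=\frac{k(k-2)}4>m.$$
Consider the twisted walk
$$(r,0)^-\to(r,0)^+\to(s,1)^-\to(s,1)^+\to(t,0)^-\to(t,0)^+\to(r,1)^-.$$
With cheapest labels, its length is $c(r)+c(s)+c(t)\le3\gamma\le y(C)$. So candidate (a) costs at most $y(C)$, and the algorithm is correct.

To separate a vector $x$, check that $0\le x\le\mathbf 1$ and run the algorithm with $y=\mathbf 1-x$. The constraint of a dependent is violated exactly when its cost is less than $1$. □

Tardos' algorithm [12] solves linear programs with a $0,\pm1$ constraint matrix in strongly polynomial time. Applied to (4), it solves $(P)$ in strongly polynomial time without the ellipsoid method. With the ellipsoid method, strong polynomiality can also be derived from [2] and the rounding technique of Frank and Tardos [3].

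## Conclusion

The relaxation $(P)$ has a compact formulation, and after deleting isolated nodes its separation problem costs no more than $O(\sqrt m)$ runs of Dijkstra's algorithm on a graph of the size of $G$. Its integrality is decided by the induced subgraphs with at most eight nodes, and always comes with a half-integral packing of dependents.

The proof also shows the part that Guenin's theorem plays in the question of [2]. The odd $K_5$ accounts for the obstruction $K_{2,2,2,1,1}$, and its exclusion gives the families (B9) and (B10). The other eight families satisfy an integral min-max relation, which follows from the max-flow min-cut theorem.
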